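# A Speed Limit for Calibrated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Let an $m\times m$ game be repeated, and assume that in every round:

1. each player forecasts the other's play, and
2. each makes an exact best reply to that forecast, with ties broken by a fixed rule.

Foster and Vohra showed that play approaches the correlated equilibria if the forecasts become calibrated. We ask how soon they can become so. In the worst game, with the best forecasts for that game, the number of rounds after which both calibration scores stay below $\epsilon$ is of order $(\log m)^2/\epsilon^5$. This holds for large $m$ and small $\epsilon\ge m^{\theta-1/2}$, with $\theta>0$ fixed. For small $\epsilon\le m^{-1/2}$ the order is $m^2/\epsilon$. With payoffs in $[0,1]$, regret can be kept below $\epsilon$ after only $O((\log m)^2/\epsilon^4)$ rounds. Thus calibration can be slower than the approach to equilibrium that it is used to explain.

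## 1 Introduction

Foster and Vohra (1997) justify correlated equilibrium (CE) by a property of beliefs. If all players make best replies to calibrated forecasts, the empirical distribution of play approaches the set of CE. Their Theorem 2 is a converse: in almost every game, any CE can be reached by deterministic calibrated forecasts designed for the purpose. Both statements are asymptotic. How long must one wait before their hypothesis can be even approximately true?

Work on rates of calibration has mostly concerned a forecaster who faces a hostile opponent. For two outcomes see Qiao and Valiant (2021). For many outcomes see Peng (2025), Fishelson, Golowich, Mohri and Schneider (2025), and Fishelson and Mohri (2026). Lower bounds of that kind do not answer our question, because here the opponent is another myopic player. The two may even have agreed on the entire future. Their only difficulty is that each must act on her forecast, and her action is what the other has to forecast.

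Closer to our question is the work on equilibria of small support, begun by Althöfer (1994) and Lipton, Markakis and Mehta (2003). Babichenko, Barman and Peretz (2014) show that an $n$-person game with $m$ strategies each and payoffs in $[0,1]$ has an $\epsilon$-CE that is uniform on a list of $O(\epsilon^{-4}\log m\,\log(nm/\epsilon))$ profiles. The lower bounds known to us are of order $\log m+\log n$ for fixed $\epsilon$ (see also Arieli and Babichenko 2017). These results let the players give up a little payoff. Calibrated learning requires exact optimization and allows error only in the beliefs.

We find that the best calibration score that can be maintained at all dates $t$, in the worst $m\times m$ game, is of order
$$\min\Big\{1,\ \Big(\frac{\log^2m}{t}\Big)^{1/5},\ \frac{m^2}{t}\Big\}.$$
Our upper and lower bounds agree up to constants for $t\le m^{5/2-\theta}$, with $\theta>0$ fixed, and for $t\ge m^{5/2}$. In between they differ by a factor $O((\log m)^{2/5})$.

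The exponent $1/5$ comes from two competing errors. In a suitable zero-sum game, a forecast concentrated on $k$ strategies promises a profit of about $k^{-1/2}$, and the two players cannot both collect it. On the other hand, forecasts spread over $k$ strategies take about $k^2$ rounds to be borne out, which leaves an error of $k^2/t$ at a typical date. The errors balance at $k=t^{2/5}$.

The lower bound applies to every forecasting rule, whatever its information. The upper bound, like Foster and Vohra's Theorem 2, uses forecasts tailored to the game. Its fifth-root part holds for arbitrary ways of replying to a forecast. It also holds for $n$ players, with $\log nm$ in place of $\log m$, although each must then forecast a joint distribution on $m^{n-1}$ profiles.

Section 2 sets up the model. Section 3 contains the two bounds, and Section 4 compares calibration with regret.

## 2 Notation and Definitions

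There are $n\ge2$ players. Player $i$ has a set $S(i)$ of at most $m$ pure strategies, where $m\ge2$. A forecast for $i$ is a probability vector on the profiles of the other players. We write $\|\cdot\|$ for the $\ell_1$ norm and put $\Lambda=\log nm$. Logarithms are natural. The letters $c$ and $K$ denote positive absolute constants that may change from line to line.

**Definition:** *A reply function $R_i$ assigns a strategy in $S(i)$ to each forecast. It is a best reply function if $R_i(p)$ always maximizes $i$'s expected payoff against $p$.*

This is Foster and Vohra's assumption of stationary, deterministic tie breaking.

**Definition:** *Given reply functions, a path is a finite or infinite sequence of forecasts $f_i(r)$, one for each player $i$ and round $r$, together with the plays $R_i(f_i(r))$.*

Every realization of any forecasting rules is a path. Conversely, every path is produced by deterministic rules that consult only the date.

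Let $\chi_i(r)$ be the unit vector recording what $i$'s opponents play in round $r$. Put
$$E_i(t)=\sum_p\Big\|\sum_{r\le t:\ f_i(r)=p}(\chi_i(r)-p)\Big\|,\qquad C_t=\max_i\frac{E_i(t)}{t}.$$
We call $E_i(t)$ the *error* of player $i$. The ratio $E_i(t)/t$ is the calibration score of Foster and Vohra's Theorem 3.

One round adds at most 2 to an error. When paths are concatenated, the error is at most the sum of their errors. Also, since the forecast determines the play, the triangle inequality gives, for $0\le t<t'$,
$$\sum_{x\in S(i)}\Big\|\sum_{t<r\le t':\ i\text{ plays }x}(\chi_i(r)-f_i(r))\Big\|\le E_i(t)+E_i(t').\tag{1}$$

In a two-person game, the *regret* of player 1 under a joint distribution $D$ is
$$\mathrm{reg}_1(D)=\max_{\Phi:S(1)\to S(1)}\ \sum_{x,y}D(x,y)\,[u_1(\Phi(x),y)-u_1(x,y)].$$
Define $\mathrm{reg}_2$ likewise, and let $\mathrm{reg}(D)$ be the larger of the two. Then $D$ is an $\epsilon$-CE if $\mathrm{reg}(D)\le\epsilon$.

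Let $D_t$ be the empirical distribution of the first $t$ plays. Under best reply functions no $\Phi$ gains against the forecasts. So for payoffs in $[0,1]$, (1) yields
$$\mathrm{reg}(D_t)\le C_t.\tag{2}$$

## 3 The Speed of Calibration

**Theorem 1** *There are constants $c>0$ and $m_0$ with the following property. For all $m\ge m_0$ and $T\ge1$ there is a symmetric zero-sum $m\times m$ game in which, for any best reply functions, every path of length $4T$ satisfies*
$$\frac1{3T}\sum_{T<t\le4T}C_t\ \ge\ c\,\min\Big\{1,\ \Big(\frac{L^2}{T}\Big)^{1/5},\ \frac{m^2}{T}\Big\},\qquad L=\log\Big(e+\frac{m^{5/2}}{T}\Big).$$
*The same is true of all two-person games in a neighborhood of this one.*

PROOF: We use the following consequence of Theorem 4.2 of Litvak, Pajor, Rudelson and Tomczak-Jaegermann (2005). There are constants $0<c_0\le1$ and $K_0>1$ such that, whenever $K_0k\le N\le2^k$, there exist $\xi^1,\dots,\xi^N\in\{-1,1\}^k$ for which the convex hull of the $\pm\xi^j$ contains
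$$c_0\{z:\ \|z\|_\infty\le1,\ \|z\|_2\le\sqrt{\log(N/k)}\}.$$
Put $\gamma=\frac{c_0}2\sqrt{\log(N/k)/k}\le\frac12$. The displayed set contains the cube $[-2\gamma,2\gamma]^k$. Hence
$$\max_j|\langle\xi^j,v\rangle|\ge2\gamma\|v\|\quad\text{for all }v\in\mathbb R^k.\tag{3}$$

Call an integer $k$ *admissible* if $k_0\le k\le m/K_1$, and take $N=\min\{2^k,\lfloor m/4\rfloor\}$. If the constants $k_0$ and $K_1$ are large enough, then $K_0k\le N$, $k+2N<m$, and
$$\gamma\ge c\min\{1,\sqrt{\log(m/k)/k}\}.\tag{4}$$
Admissible integers exist once $m\ge m_0$. We choose $k$ at the end.

*The game.* Each player has $k$ ways to hide, forming a set $H$, and $2N$ ways to search. The remaining strategies are passes. The searches are the vectors $g=\pm(\xi^j-\bar\xi^j\mathbf 1)/2$, where $\bar\xi^j$ is the mean of the entries of $\xi^j$. Their entries lie in $[-1,1]$ and sum to zero. Row's payoff $A$ is given below, and Column's is its negative.

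| | hide at $y$ | search $g'$ | pass |
|---|---|---|---|
| **hide at $x$** | $0$ | $-1-g'_x$ | $1$ |
| **search $g$** | $1+g_y$ | $0$ | $-1$ |
| **pass** | $-1$ | $1$ | $0$ |

For a forecast $p$, let $V(p)$ be the payoff of a best reply, and let
$$\delta(p)=\sum_{y\in H}\Big|p_y-\frac1{3k}\Big|.$$
We claim that
$$\delta(p)\le4V(p)/\gamma.\tag{5}$$

Let $\alpha,\beta,\zeta$ be the probabilities that $p$ gives to hiding, searching and passing. Put $d=\sum_{y\in H}|p_y-\alpha/k|$. By (3), some search earns at least $\alpha-\zeta+\gamma d$. Hiding uniformly earns $\zeta-\beta$, and passing earns $\beta-\alpha$. Adding the three gives $\gamma d\le3V(p)$. Also, each of $\alpha-\zeta$, $\zeta-\beta$ and $\beta-\alpha$ is at most $V(p)$, so $|\alpha-1/3|\le V(p)$. Since $\delta(p)\le d+|\alpha-1/3|$, the claim follows.

*The first source of error.* To cover nearby games, allow the reply functions to fall short of the best payoff by $\eta$. Best reply functions of any game whose payoffs are within $\eta/2$ of ours have this property.

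Let Row forecast $p_r$ and play $x_r$, and let Column forecast $q_r$ and play $y_r$. Put
$$e(t)=E_1(t)+E_2(t)+\eta t,\qquad \Delta(t)=\sum_{r\le t}[\delta(p_r)+\delta(q_r)].$$
Since $|A|\le2$, (1) gives
$$\sum_{r\le t}V(p_r)\le\sum_{r\le t}A(x_r,y_r)+2E_1(t)+\eta t.$$
Add the corresponding inequality for Column. The realized payoffs cancel, and (5) gives
$$\Delta(t)\le8e(t)/\gamma.\tag{6}$$

*The second source of error.* Consider the rounds $t<r\le t+w$, where $w\le4k^2$. Let $Q(x,y)$ count the plays of $(x,y)$ in these rounds, and let $Q(x)=\sum_yQ(x,y)$. With sums over $r$ restricted to these rounds, (1) implies
$$\sum_{x,y\in H}\Big|Q(x,y)-\frac{Q(x)}{3k}\Big|\le E_1(t)+E_1(t+w)+\sum_r\delta(p_r),$$
$$\sum_{x\in H}\Big|Q(x)-\frac w{3k}\Big|\le E_2(t)+E_2(t+w)+\sum_r\delta(q_r).$$
The sum of the two right sides therefore bounds $\sum_{x,y\in H}|Q(x,y)-w/(9k^2)|$. But $Q(x,y)$ is an integer and $w/(9k^2)<1/2$, so each of these $k^2$ terms is at least $w/(9k^2)$. Thus
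$$w/9\le e(t)+e(t+w)+\Delta(t+w)-\Delta(t).\tag{7}$$

*Combining the two.* Take $w=\min\{T,4k^2\}$ and put $Z=\sum_{T<t\le4T}e(t)$. Summing (7) over $T<t\le2T$ gives
$$Tw/9\le2Z+w\Delta(3T).$$
Since $\Delta$ is nondecreasing, averaging (6) over $3T<t\le4T$ gives $\Delta(3T)\le8Z/(\gamma T)$. It follows that $Z/T\ge\min\{k^2,\gamma T\}/90$. As $e(t)\le4T(2C_t+\eta)$ in this range,
$$\frac1{3T}\sum_{T<t\le4T}(2C_t+\eta)\ge\frac{1}{1080}\min\{k^2/T,\ \gamma\}.$$
Let $\eta$ be half of the right side.

Finally, let $k$ be the admissible integer nearest to $\kappa=(T^2L)^{1/5}\ge1$. Then $c\min\{\kappa,m\}\le k\le K\kappa$. With $u=m^{5/2}/T$ we have $(m/\kappa)^5=u^2/\log(e+u)$. Together with $m/k\ge K_1$, this gives $\log(m/k)\ge cL$. Now
$$\kappa^2/T=\sqrt{L/\kappa}=(L^2/T)^{1/5},$$
so (4) completes the proof. □

Can the bound be attained? The obvious attempt is to replace an equilibrium by a small sample from it. But a small sample from a diffuse distribution is at distance nearly 2 from that distribution. If the players forecast the equilibrium, they are not calibrated. If they forecast the sample, their best replies may change entirely. The next theorem overcomes this when only one date matters.

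**Theorem 2** *For any number of players, any reply functions and any $T\ge1$, there is a path of length $T$ with $C_T\le K(\Lambda^2/T)^{1/4}$.*

PROOF: See the appendix. □

No continuity or convexity is assumed, so the players need not maximize expected utility. The exponent is better than Theorem 1 allows because the path is arranged to have its forecasts borne out at the date $T$. Requiring calibration at every date brings the exponent down to $1/5$.

**Theorem 3** *(a) For any number of players and any reply functions, there is an infinite path with $C_t\le K(\Lambda^2/t)^{1/5}$ for all $t$.*

*(b) With two players the path can be chosen so that also $C_t\le Km^2/t$ for all $t$.*

*(c) For almost every two-person game, any best reply functions and any CE $D$, the path can be chosen to satisfy both bounds and $D_t\to D$.*

PROOF: (a) Concatenate paths from Theorem 2 of lengths $\lceil\Lambda^2\rceil j^4$, for $j=1,2,\dots$. The $j$-th has error at most $K\Lambda^2j^3$.

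Suppose exactly $J\ge1$ of them are complete at date $t$. Then $t\ge\Lambda^2J^5/5$. The complete paths contribute at most $K\Lambda^2J^4$ to the error, and so does the incomplete one, by its length. Hence $E_i(t)\le K\Lambda^{2/5}t^{4/5}$. If $J=0$, this follows from $E_i(t)\le2t$.

(b) Call $D$ *compatible* if, for each player $i$ and each strategy $x$ that she uses under $D$, the conditional distribution $D(\cdot\,|\,x)$ lies in the closure of $R_i^{-1}(x)$. A compatible product distribution exists by Kakutani's theorem, applied to the correspondence that lets $i$ mix over those $x$ for which the opponent's mixture lies in this closure.

Fix a compatible $D$. By Dirichlet's approximation theorem, for each $j\ge1$ there are a positive integer $N_j$ and an integer matrix $B_j$ with $\|B_j-N_jD\|\le2^{-j}$. The matrix $B_j$ is nonnegative, sums to $N_j$, and vanishes wherever $D$ does.

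In the $j$-th block of rounds, play each pair $(x,y)$ exactly $B_j(x,y)$ times. Give the $h$-th occurrence of $(x,y)$ the stamp $h/B_j(x,y)$, and order the rounds by their stamps. Whenever $i$ is to play $x$ in this block, she uses one fixed forecast in $R_i^{-1}(x)$ within $2^{-j}/N_j$ of $D(\cdot\,|\,x)$.

Consider an initial part of the block, with length $\ell$, counts $Q$ and last stamp $z$. Each count is within 1 of $zB_j(x,y)$. So $|\ell-zN_j|\le m^2$ and $\|Q-\ell D\|\le2m^2+1$. By the triangle inequality, either player's error on this part is at most
$$2\|Q-\ell D\|+2^{-j}.$$
For a complete block this is at most $3\cdot2^{-j}$. The concatenated blocks therefore have error at most $4m^2+6$ at every date, and their empirical distribution tends to $D$.

Follow the path of (a) until $\Lambda^{2/5}t^{4/5}$ first reaches $m^2$, and then start these blocks. Both bounds hold, and $D_t\to D$.

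(c) It suffices to show that in almost every game every CE is compatible. For a strategy $x$ of Row, put
$$v(x)=\max_p\min_{x'\ne x}[u_1(x,p)-u_1(x',p)],$$
and similarly for Column. Adding a constant to all payoffs of $x$ shifts $v(x)$ by that constant. By Fubini's theorem, almost every game has $v(x)\ne0$ for all $x$.

In such a game, let $x$ be used in a CE $D$. It is a best reply to $D(\cdot\,|\,x)$, so $v(x)>0$. Thus $x$ is the unique best reply to some $p$. It is then the unique best reply to $(1-\lambda)D(\cdot\,|\,x)+\lambda p$ for all $0<\lambda\le1$. Hence $D$ is compatible. □

Part (c) adds a uniform rate to Foster and Vohra's Theorem 2. Since Theorem 1 holds on an open set of games, discarding a null set cannot improve that rate in the ranges where our bounds agree.

Let $\tau(m,\epsilon)$ be the least $\tau\ge1$ such that every $m\times m$ game, with any best reply functions, has a path with $C_t\le\epsilon$ for all $t\ge\tau$.

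**Corollary** *There is $\epsilon_0>0$ such that the following holds for $m\ge m_0$ and $\epsilon\le\epsilon_0$. If $\epsilon\ge m^{\theta-1/2}$ with $\theta>0$, then $\tau(m,\epsilon)$ is of order $(\log m)^2/\epsilon^5$, with constants depending only on $\theta$. If $\epsilon\le m^{-1/2}$, it is of order $m^2/\epsilon$.*

PROOF: Theorem 3 gives the upper bounds. Theorem 1 with $T=\tau$ gives
$$\tau\ge c\min\{L^2/\epsilon^5,\ m^2/\epsilon\}.$$
In the first case, the upper bound on $\tau$ makes $L$ at least a multiple of $\log m$ depending on $\theta$, while $m^2/\epsilon\ge m^{4\theta}/\epsilon^5$. In the second case, $L^2/\epsilon^5\ge m^2/\epsilon$. □

## 4 Regret and Sparse Equilibria

By (2), a small calibration score implies small regret. Is anything lost by reaching small regret this way? The next theorem shows that the exponent for regret is $1/4$, whether one date matters or all of them do.

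**Theorem 4** *(a) For $m\ge m_0$ and $1\le T\le cm^2$, there is an $m\times m$ game with payoffs in $[0,1]$ in which every $D$ supported on at most $T$ pairs has*
$$\mathrm{reg}(D)\ge c\min\Big\{1,\ \Big(\frac{\log^2(m^2/T)}{T}\Big)^{1/4}\Big\}.$$

*(b) Every $m\times m$ game with payoffs in $[0,1]$ has a sequence of plays with $\mathrm{reg}(D_t)\le K(\log^2m/t)^{1/4}$ for all $t$.*

PROOF: (a) Use the game of Theorem 1 with $k=\max\{k_0,\lceil\sqrt{2T}\rceil\}$, which is admissible if $c$ is small. Let $p_x$ and $q_y$ be the conditional distributions of $D$ given Row's play $x$ and Column's play $y$. Write $D(x)$ and $D(y)$ for the marginals. As the game is zero-sum,
$$\mathrm{reg}_1(D)+\mathrm{reg}_2(D)=\sum_xD(x)V(p_x)+\sum_yD(y)V(q_y).$$
Row's marginal is $\sum_yD(y)q_y$. The triangle inequality and (5) therefore give
$$\sum_{x,y\in H}\Big|D(x,y)-\frac1{9k^2}\Big|\le\sum_xD(x)\delta(p_x)+\sum_yD(y)\delta(q_y)\le\frac8\gamma\,\mathrm{reg}(D).$$
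At least half of the $k^2$ pairs have probability zero, so the left side is at least $1/18$. Apply (4) and rescale the payoffs to $[0,1]$.

(b) By Lemma 2 of the appendix and (2), for each $s\ge1$ there is a $D$ with $\mathrm{reg}(D)\le8\sqrt{\Lambda/s}$ under which each player uses at most $2s$ strategies. Draw $s^2$ independent plays from $D$.

There are at most $2m^{2s}$ relevant choices of a player and a deviation $\Phi$. For each of them, the maximal form of Hoeffding's (1963) inequality bounds by $e^{-4s\Lambda}$ the probability that some partial sum of the gains exceeds its mean by $3s^{3/2}\sqrt\Lambda$. Since $2m^{2s}e^{-4s\Lambda}<1$, some draw has total regret at most $11s^{3/2}\sqrt\Lambda$ on every initial part. Concatenate such draws for $s=1,2,4,\dots$. Total regret is subadditive, so at date $t$ it is at most $Kt^{3/4}\sqrt\Lambda$. □

Thus, in the game of Theorem 1, the players could keep their regret of order $(\log^2m/t)^{1/4}$, while no forecasts make them calibrated at that speed once $\log^2m\ll T\le m^{5/2-\theta}$.

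Part (a) and (2) show that Theorem 2 is optimal for two players when $\log^2m\le T\le m^{2-\theta}$. Part (a) also shows that an $\epsilon$-CE may need support of order $(\log m)^2/\epsilon^4$, for small $\epsilon\ge m^{\theta-1/2}$. This matches the two-person bound of Babichenko, Barman and Peretz.

The method behind Theorem 2 also gives a version of the Lipton–Markakis–Mehta theorem in which the approximation is entirely in the beliefs.

**Theorem 5** *For two players with any reply functions and any $s\ge1$, each player has a list of $s$ strategies, every entry of which is her reply to some forecast within $4\sqrt{\log(2m)/s}$ of the empirical distribution of the other's list.*

PROOF: See the appendix. □

## Postscript

Several of our tools are borrowed. The game in Theorem 1 has the form of the symmetrization of Gale, Kuhn and Tucker (1950). The use of many sign patterns to exploit a sparse mixture goes back to Althöfer (1994).

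The appendix combines a fixed point with concentration, as in the purification theorems of Kalai (2004) and Azrieli and Shmaya (2013). Theorem 5 is essentially their argument applied to an auxiliary game, in which a strategy is charged the distance to the forecasts that induce it. Charging by such a distance is familiar in differential privacy (Asi and Duchi 2020). The fixed point is related to the sampling equilibrium of Osborne and Rubinstein (2003). Sampling in two stages is used by Babichenko, Barman and Peretz, and Lemma 1 applies recursively the averaging device that Hoeffding (1963) used for U-statistics.

Three matters are not settled here. A logarithmic gap remains just below $t=m^{5/2}$. We have not determined the best dependence on $n$. Finally, our paths are constructed from all the reply functions, and we do not know how nearly their speed can be matched by players who know only their own.

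## Appendix

We use two standard facts. The first is the bounded differences inequality (McDiarmid 1989). If $Z$ is a function of independent variables, and changing the $r$-th changes $Z$ by at most $c_r$, then
$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\lambda^2\sum_rc_r^2/8\quad\text{for all real }\lambda.\tag{8}$$
The second follows from Jensen's inequality. If $Z_1,\dots,Z_M$ satisfy $\log\mathbb Ee^{\lambda Z_j}\le a\lambda+v\lambda^2$ for all $\lambda\ge0$, then
$$\mathbb E\max_jZ_j\le a+2\sqrt{v\log M}.\tag{9}$$

Fix $s\ge1$ and mixed strategies $\sigma_j$. Profiles are generated in two stages. First, each player $j$ draws a *pool* $X_{j1},\dots,X_{j,2s}$ from $\sigma_j$. Then in each round $r$ she draws a uniform *label* $l_{jr}\in\{1,\dots,2s\}$ and plays $X_{j,l_{jr}}$. All draws are independent.

Fix a player $i$, and let $Y=(Y_1,\dots,Y_s)$ be her opponents' profiles in $s$ such rounds. These profiles are dependent, because they share the pools. Nevertheless they concentrate as well as an independent sample, however many players there are.

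**Lemma 1** *If $F(Y)$ changes by at most 2 when one $Y_r$ is replaced, then*
$$\psi(\lambda):=\log\mathbb Ee^{\lambda(F(Y)-\mathbb EF(Y))}\le s\lambda^2\quad\text{for all real }\lambda.$$

Proof: Let $h(X)=\mathbb E[F(Y)\,|\,X]$. Given $X$ the rounds are independent, so (8) gives
$$\psi(\lambda)\le s\lambda^2/2+\log\mathbb Ee^{\lambda(h-\mathbb Eh)}.$$

We construct two samples from the same pools. For each opponent, independently of the others and of $X$, draw two independent uniform sequences of $s$ labels. The first leaves at least $s$ labels unused. Rename the distinct labels of the second by a uniformly random injection into these unused labels.

The renamed sequence keeps its pattern of equalities, and its law is invariant under permutations of the labels. Hence it is still uniform. So the resulting samples $Y'$ and $Y''$ each have, jointly with $X$, the law of $(X,Y)$.

Given the labels, $Y'$ and $Y''$ use disjoint entries of $X$, and the law of each depends only on its own patterns of equalities. The patterns of the two samples are independent. Therefore $Y'$ and $Y''$ are independent.

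Now $h(X)=\mathbb E[\tfrac12F(Y')+\tfrac12F(Y'')\,|\,X]$. By Jensen's inequality, $\log\mathbb Ee^{\lambda(h-\mathbb Eh)}\le2\psi(\lambda/2)$. Thus
$$\psi(\lambda)\le s\lambda^2/2+2\psi(\lambda/2).$$
Iterating gives $\psi(\lambda)\le s\lambda^2+2^j\psi(\lambda/2^j)$ for every $j$. The last term tends to $\lambda\psi'(0)=0$. □

**Lemma 2** *For any reply functions and any $s\ge1$, there is a path of length $2s^2$ on which each player uses at most $2s$ strategies and has final error at most $16s^{3/2}\sqrt\Lambda$.*

Proof: Consider only strategies $x$ in the range of $R_i$. For a list of opponents' profiles, written as unit vectors $y_1,\dots,y_N$, put
$$F_{ix}(y_1,\dots,y_N)=\inf\Big\{\Big\|\sum_{r\le N}(y_r-p)\Big\|:\ R_i(p)=x\Big\}.$$
Replacing, adding or deleting an entry changes $F_{ix}$ by at most 2. Moreover $\min_xF_{ix}=0$, since $p$ may be the empirical distribution of the list.

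Let $\mu_{ix}(\sigma)=\mathbb EF_{ix}(Y)$. This is continuous in $\sigma$. By Kakutani's theorem there is a $\sigma$ such that each $\sigma_i$ is supported on the strategies minimizing $\mu_{ix}(\sigma)$. Fix this $\sigma$. For $x$ in the support of $\sigma_i$,
$$\mu_{ix}=\min_{x'}\mu_{ix'}\le\mathbb E\max_{x'}[\mu_{ix'}-F_{ix'}(Y)]\le2\sqrt{s\log m}.\tag{10}$$
The first inequality holds because some $F_{ix'}(Y)$ is zero. The second is Lemma 1 with (9).

Generate $2s^2$ rounds by the two-stage procedure. Let $N_{il}$ be the number of rounds in which $i$ has label $l$. Let $W_{il}$ be the value of $F_{ix}$, with $x=X_{il}$, on the opponents' profiles in those rounds. Define $\widehat W_{il}$ in the same way after bringing the list to length $s$, by truncating it or by adding fresh rounds drawn from the same pools. Then
$$W_{il}\le\widehat W_{il}+2|N_{il}-s|.$$

Given $i$'s own pool and labels, the adjusted list has the law of $Y$. By Lemma 1 and (10), for $\lambda\ge0$,
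$$\log\mathbb Ee^{\lambda\widehat W_{il}}\le2\lambda\sqrt{s\log m}+s\lambda^2.$$
By convexity of the exponential, the average of $\widehat W_{il}$ over $l$ obeys the same bound.

Next let $U_i$ be the average of $|N_{il}-s|$ over $l$. Each $N_{il}$ is binomial with mean $s$, so $\mathbb EU_i\le\sqrt s$. Changing one of $i$'s $2s^2$ labels changes $U_i$ by at most $1/s$. By (8), $\log\mathbb Ee^{\lambda U_i}\le\lambda\sqrt s+\lambda^2/4$ for $\lambda\ge0$.

Applying (9) to both averages,
$$\mathbb E\max_i\frac1{2s}\sum_lW_{il}\le2\sqrt{s\log m}+2\sqrt{s\log n}+2\sqrt s+2\sqrt{\log n}<8\sqrt{s\Lambda}.$$
Fix a realization in which $\sum_lW_{il}<16s^{3/2}\sqrt\Lambda$ for every $i$. For each $i$ and $l$, choose a forecast in $R_i^{-1}(X_{il})$ that comes close enough to the infimum $W_{il}$ to preserve these inequalities. Let $i$ use it whenever her label is $l$. The replies to these forecasts are exactly the generated plays, so we have a path. If two labels receive the same forecast, the error can only decrease. □

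**Proof of Theorem 2:** Apply Lemma 2 with $s=\lfloor\sqrt{T/2}\rfloor$, taking the empty path if $s=0$. Fill the fewer than $4s+2$ remaining rounds with arbitrary forecasts. The error is at most $16s^{3/2}\sqrt\Lambda+8s+4\le KT^{3/4}\sqrt\Lambda$. □

**Proof of Theorem 5:** Repeat the argument for (10) with $Y$ an ordinary independent sample of size $s$ from the opponent's mixture, using (8) in place of Lemma 1. Draw such a list for each player from the resulting $\sigma$. There are at most $2m$ pairs $(i,x)$ with $\sigma_i(x)>0$. By (9), the largest of the corresponding $F_{ix}$, each evaluated on the other player's list, has expectation at most
$$2\sqrt{s\log m}+2\sqrt{s\log 2m}<4\sqrt{s\log2m}.$$
Choose lists for which it is below the last quantity, and divide by $s$. □
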